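\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Task Generalization From Finitely Many Demonstrations:\\
When Do $D\log T$ Tasks Suffice, and When Are $DT$ Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An autoregressive compositional task chains $T$ subtasks, each taken from an unknown library of $D$ among $H$ candidates. Abedsoltan et al.\ (2025) proved that $D\ln(100DT)$ random training tasks suffice to generalize to all $D^T$ tasks. Their theorem assumes that subtasks are identifiable, and it needs enough demonstrations to learn every training task by itself. How many tasks are needed without these two conditions? Suppose there are $m$ demonstrations per training task and $\ell$ at inference, and let $r\ge0$ be the identifiability margin. For separated libraries, prompts of at least logarithmic length, and large hypothesis and task classes, we show that the minimax number of tasks for error $\eps$ is, up to universal constants,
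\[
D\cdot\min\Big\{\ln\frac{T}{\eps}+\frac{\ln H}{mr^2},\ \ \frac{T\ln H}{\eps\min(m,\ell)}\Big\}.
\]
One learner attains both terms without knowing $r$. For exact identification we obtain the optimal number of tasks with a number of demonstrations per task that does not depend on $T$, $H$ or $r$. The earlier theorem follows, with its constants, as $m\to\infty$.
\end{abstract}

\section{Introduction}

A model trained on a few tasks can sometimes solve many others from a short prompt. \citet{abedsoltan} explain this by AutoRegressive Compositional (ARC) structure. A task produces $T$ tokens, and the rule for each token is one of $D$ subtasks. The learner does not know these subtasks, only a class of at most $H$ candidates for each step. Their main theorem states that $D\ln(100DT)$ random training tasks are enough to identify any of the $D^T$ tasks from logarithmically many demonstrations.

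Their proof learns each training task exactly and then applies the coupon collector bound. This uses two strong conditions. First, every wrong candidate must differ from the true subtask after \emph{every} choice of the preceding subtasks. Thus a subtask seen in one composition is determined in all others. Second, the number $m$ of demonstrations per task tends to infinity. A finite version is given in their Theorem B.2. It assumes that wrong candidates are at total variation distance at least $r$, and it is vacuous unless $m>2\ln H/r^2$.

Training prompts, however, are often far too short to determine a rule from a rich class. Also, two rules may agree in most compositions and differ in a few. We therefore ask:

\medskip
\emph{How many training tasks are needed when no single task determines its own subtasks?}
\medskip

There turn out to be two ways to generalize. The learner can pool short prompts from many tasks until the libraries are identified, and then the number of tasks grows as $\ln T$. Or it can learn how the subtasks behave in typical compositions, without identifying them, and then the number grows as $T$. We prove that the better of the two is optimal. Our contributions are as follows.

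\begin{itemize}
\item We determine the minimax number of training tasks up to universal constants, jointly in $D,T,H,m,\ell,r$ and the error $\eps$ (Theorem~\ref{thm:main}).
\item We show that exact identification needs only $m=O(\ln D/c^2)$ demonstrations per task, where $c$ is the separation between the true subtasks (Theorem~\ref{thm:exact}). The main tool is a lower bound on the Hellinger distance between two mixtures of product measures, with universal constants (Lemma~\ref{lem:inverse}).
\item We remove identifiability altogether (Theorem~\ref{thm:free}). The resulting linear dependence on $T$ is unavoidable. For every finite $m$, it is unavoidable even under the assumptions of the earlier main theorem (Remark~\ref{rem:limit}).
\item We show that our conditions for exact identification on the number of tasks, on $m$ and on $\ell$ all have the optimal order (Theorem~\ref{thm:necessary}).
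\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
Result & Margin & Training tasks $n$ & Demonstrations $m$ & Guarantee\\
\midrule
Abedsoltan et al., Thm.~3.3 & $r>0$ & $D\ln(DT)$ & $\to\infty$ & exact\\
Abedsoltan et al., Thm.~B.2 & $r>0$ & $D\ln(DT)$ & $\ln(nHT)/r^2$ & exact\\
Theorem~\ref{thm:exact} & $r>0$ & $D\ln T+D\ln(HT)/(mr^2)$ & $\ln D/c^2$ & exact\\
Theorem~\ref{thm:free} & none & $DT\ln H/(\eps\min(m,\ell))$ & $\ln(DT/\eps)/c^2$ & $\kl\le\eps$\\
\bottomrule
\end{tabular}
\caption{Sufficient sample sizes up to constants, for $T\ge2$ and constant confidence. The last two rows concern a random test task. For a worst-case test task, the third row holds with $\ln(DT)$ in place of $\ln T$. In every row $\ell$ is of order $c^{-2}$ times a logarithm that does not involve $H$.}
\end{table}

\section{Related Works}

\subsection{Composition and Generalization}

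The model is due to \citet{abedsoltan}, and their Theorems 3.3 and B.2 are the best guarantees for it that we know of. Later theory considers other forms of supervision. \citet{barzilai} learn autoregressive compositions from verifiable rewards, and \citet{rajaraman26} use a curriculum. \citet{tong} bound the error on a composed task, given a plan that splits it into supported and identifiable subtasks. \citet{joshi} and \citet{hanneke} study the sample complexity of a single autoregressive task with chain-of-thought supervision. Our subject is the number of tasks needed to learn unknown libraries from short prompts.

\subsection{Learning From Many Small Tasks}

Our learner is hierarchical Bayes, whose analysis for learning to learn goes back to \citet{baxter}. \citet{jeon} split its Bayesian log loss into a meta-learning term and a within-task term. Theorem~\ref{thm:free} uses this decomposition together with the averaging argument of \citet{yangbarron}. Its one further ingredient is that separation makes the within-task term exponentially small on the second half of a prompt. Bounds of this type add up over the $T$ steps, so they do not give the logarithmic regime. Our matching lower bound hides information in rarely used compositions. It is similar in spirit to the rare-state constructions of \citet{rajaraman20} for imitation learning. \citet{aliakbarpour} show that very few samples per task can suffice for learning a shared representation for classification.

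At a fixed step and after a fixed prefix, a training prompt is a grouped sample from a mixture. Without separation, identifying a mixture of $D$ components can require groups of size $2D-1$ \citep{rabani,vandermeulen}. The closest precedent for Lemma~\ref{lem:inverse} is the work of \citet{weinguyen}. They prove inverse bounds in which component errors are magnified by the square root of the group size. Their bounds are for parametric families, with constants and minimal group sizes that depend on the true mixture. Our lemma is restricted to equal weights, but it is global, allows arbitrary components and has universal constants.

\section{Theoretical Framework for Finite-Sample Task Generalization}\label{sec:theory}

We first recall the model and define the learner. We then state the main result and the two upper bounds behind it.

\subsection{Preliminaries and Notations}

For distributions $P,Q$ on a finite set, let $\rho(P,Q)=\sum_z\sqrt{P(z)Q(z)}$ be the \textbf{affinity} and $h^2(P,Q)=1-\rho(P,Q)$ the \textbf{squared Hellinger distance}. We write $P^k$ for the $k$-fold product and $Pf$ for the mean of $f$ under $P$. Recall that $h$ is a metric and that
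\begin{equation}\label{eq:basic}
h^2\le\tv,\qquad h^2\le\tfrac12\kl,\qquad \rho(P^k,Q^k)=\rho(P,Q)^k\le e^{-k\,\tv(P,Q)^2/2}.
\end{equation}
The divergence $\kl$ is in nats. Shannon entropy, written $\Ent$, is in bits.

\subsection{AutoRegressive Compositional Structure}

\begin{definition}[ARC instance; \citealp{abedsoltan}]
Fix finite sets $\mathcal X,\mathcal Y$ and a law $P_x$ on $\mathcal X$. For each $t\in[T]$, the \emph{hypothesis class} $\Xi_t$ consists of at most $H$ kernels $\zeta(y_t\mid x,y_{<t})$. It contains an unknown \emph{library} $\Theta_t$ of $D\ge2$ subtasks. A \emph{task} is an element $\theta\in\Theta_1\times\dots\times\Theta_T$. For kernels $\zeta_1,\dots,\zeta_t$ we write
\[
P_{\zeta_{1:t}}(x,y_{1:t})=P_x(x)\prod_{k\le t}\zeta_k(y_k\mid x,y_{<k}).
\]
\end{definition}

\begin{definition}[Separation and margin]
Let $0\le r\le c\le1$. An instance is \emph{$(c,r)$-separated} if, for every $t$, every prefix $\pi\in\Theta_1\times\dots\times\Theta_{t-1}$, and all distinct $\theta\in\Theta_t$ and $\zeta\in\Xi_t$,
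\[
\tv(P_{\pi,\theta},P_{\pi,\zeta})\ge
\begin{cases}c&\text{if }\zeta\in\Theta_t,\\ r&\text{otherwise.}\end{cases}
\]
\end{definition}

By finiteness, Assumption 3.2 of \citet{abedsoltan} says that the instance is $(c,r)$-separated for some $r>0$. Taking $r=0$ drops identifiability. Every instance is $(0,0)$-separated.

\subsection{Task Generalization}

The learner receives prompts $Z_1,\dots,Z_n$ from $n$ independent uniform tasks. Each consists of $m\ge1$ i.i.d.\ demonstrations $(x,y_{1:T})$. It then receives a prompt $\tilde Z$ of $\ell\ge1$ demonstrations from a test task $\tilde\theta$. It is never told which subtasks a task uses. Our $n$ and $m$ are the $n_\theta$ and $n_x$ of \citet{abedsoltan}. Throughout,
\[
N=n/D,\qquad s=\min(m,\ell).
\]

We consider two goals. In \textbf{identification}, the learner outputs a tuple $\hat\theta$ and errs if $\hat\theta\ne\tilde\theta$. In \textbf{prediction}, it outputs a conditional law of $y_{1:T}$ given $x$, which together with $P_x$ defines a law $\hat P$. Its \emph{risk} is $\E\,h^2(P_{\tilde\theta},\hat P)$, where $\tilde\theta$ is uniform and independent of the training data. For deterministic tasks, the risk is within a factor of two of the probability that some generated token is wrong.

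Our learner $\A$ uses only $D$ and the classes $\Xi_t$. For a prompt $Z$, a kernel $\zeta\in\Xi_t$ and a set $S\subseteq\Xi_t$ of size $D$, put
\[
\zeta(Z)=\prod_{(x,y)\in Z}\zeta(y_t\mid x,y_{<t}),\qquad S(Z)=\frac1D\sum_{\zeta\in S}\zeta(Z).
\]

\paragraph{Training Phase.} For each $t$, compute a posterior on sets $S$ of size $D$ and the induced law on kernels:
\[
\Pi_t(S)\propto\prod_{i=1}^nS(Z_i),\qquad w_t(\zeta)=\frac1D\,\Pi_t\{S:\zeta\in S\}.
\]

\paragraph{Inference Phase.} Set $q_t(\zeta)\propto w_t(\zeta)\,\zeta(\tilde Z)$. For identification, draw $\hat\theta_t\sim q_t$ independently over $t$. For prediction, use the kernel $\sum_\zeta q_t(\zeta)\,\zeta$ at step $t$. All normalizing constants are positive almost surely.

\medskip
The \emph{truncated} learner $\bar\A$ runs $\A$ on the first $n'$ training tasks and the first $\ell'$ test demonstrations. Here $n'$ is uniform on $\{\lceil n/2\rceil,\dots,n\}$ and, independently, $\ell'$ is uniform on $\{\lfloor s/2\rfloor,\dots,s-1\}$.

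\subsection{Main Result: The Minimax Number of Training Tasks}

\begin{theorem}[\textbf{Minimax Task Complexity}]\label{thm:main}
There is a universal constant $C$ with the following property. Let $0<\eps\le1/100$, $c>0$, $H\ge T/\eps$ and $s\ge C\ln(DT/\eps)/c^2$. Define
\[
\Phi=D\cdot\min\Big\{\ln\frac T\eps+\frac{\ln H}{mr^2},\ \ \frac{T\ln H}{\eps s}\Big\},
\]
where the first entry is $+\infty$ if $r=0$.
\begin{enumerate}
\item[(a)] If $n\ge C\Phi$, then $\bar\A$ has risk at most $\eps$ on every $(c,r)$-separated instance.
\item[(b)] Suppose also that $r\le1/2$, $\log_2H\ge32\ell$ and $D^{\lfloor T/2\rfloor}\ge T\log_2(H)/\eps$. If $n<\Phi/C$, then every learner has risk greater than $\eps$ on some $(c,r)$-separated instance. This holds even if the learner knows everything about the instance except the libraries.
\end{enumerate}
\end{theorem}

The condition on $s$ has the same order as the condition on $\ell$ in the earlier theorem. The size conditions in (b) say that the hypothesis class is large compared with the prompt, and that there are many more than $\Phi$ tasks. Part (a) follows from the next two theorems, which hold in wider ranges.

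\begin{theorem}[\textbf{Exact Identification From Short Prompts}]\label{thm:exact}
There is a universal constant $C_0$ with the following property. Let the instance be $(c,r)$-separated with $r>0$, let $0<\delta\le1/2$, and suppose
\[
m\ge\frac{C_0\ln D}{c^2},\qquad \ell\ge\frac{2\ln(DT/\delta)}{c^2}.
\]
Put $\lambda=C_0\ln(HT/\delta)/(mr^2)$.
\begin{enumerate}
\item[(a)] If $n\ge D\big(\sqrt{\ln(T/\delta)}+\sqrt\lambda\big)^2$, then $\A$ misidentifies a uniform test task with probability at most $5\delta$.
\item[(b)] If $n\ge D\big(\sqrt{\ln(DT/\delta)}+\sqrt\lambda\big)^2$, then $\A$ misidentifies each fixed test task with probability at most $2\delta$.
\end{enumerate}
\end{theorem}

So the $\ln H/r^2$ demonstrations needed to learn a subtask can be spread over many tasks, although the learner is not told which tasks share it. The training prompts may be too short for even a learner who knows the libraries to label all of them correctly. The proof therefore does not cluster the tasks. It compares mixture likelihoods directly, and shows that a candidate library pays separately for each true subtask it omits.

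\begin{remark}
Part (b) contains Theorem 3.3 of \citet{abedsoltan}. Take $\delta=0.01$. An integer $n\ge D\ln(100DT)$ satisfies this inequality strictly, because the logarithm is irrational. Hence (b) gives error at most $0.02$ for all sufficiently large finite $m$. Their condition $\ell\ge2\ln(100Tn)/c^2$ implies ours since $n\ge D$.
\end{remark}

\begin{theorem}[\textbf{Generalization Without Identifiability}]\label{thm:free}
On every $(c,0)$-separated instance with $c\ge0$, and for all $n,m,\ell$, the learner $\bar\A$ satisfies, for a uniform test task,
\[
\E\,\kl(P_{\tilde\theta}\,\|\,\hat P)\le\frac{4DT\ln H}{(n+1)s}+\frac{2T}{s}\min\Big\{\ln D,\ De^{-\lfloor s/2\rfloor c^2/2}\Big\}.
\]
\end{theorem}

With $c=0$ this applies to every ARC instance. The upper bounds are proved in Appendix~\ref{app:upper} and Theorem~\ref{thm:main}(b) in Appendix~\ref{app:lower}.

\begin{remark}[The limit $m\to\infty$ is not uniform]\label{rem:limit}
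Fix any finite $m\ge\ell$ and apply Theorem~\ref{thm:main}(b) with a sufficiently small $r>0$. The hard instances satisfy Assumption 3.2 of \citet{abedsoltan}. Yet they require $\Omega(DT\ln H/(\eps\ell))$ tasks, and this bound does not decrease with $m$. Under that assumption, the number of tasks is logarithmic in $T$ if the instance is fixed before $m$ grows, and linear in $T$ if $m$ is fixed first. Those authors observed linear growth in a translation experiment and suggested finite-sample error accumulation as a cause. Our bound shows that such growth can be forced on every learner. We do not claim that it is the mechanism in their experiment.
\end{remark}

\subsection{Example: Parities With Unknown Masks}

Let $x$ be uniform on $\{0,1\}^d$, let $y_0=0$, and let $y_t=y_{t-1}\oplus\langle a_t,x\rangle$, with inner products modulo two. The mask $a_t$ comes from an unknown library of $D$ vectors in $\{0,1\}^d$. Unit vectors give the chain of thought for sparse parity. Distinct masks disagree on half of the inputs, so $c=r=1/2$ and $H=2^d$. Theorem~\ref{thm:exact}(a) gives the following.

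\begin{corollary}
For any $m\ge4C_0\ln D$, a uniform test task can be identified with probability $1-\delta$ from $n=O\big(D\ln(T/\delta)+Dd/m\big)$ training tasks and $\ell=O(\ln(DT/\delta))$ test demonstrations, where $0<\delta\le1/2$.
\end{corollary}

The earlier finite-sample bound needs $m=\Omega(d)$ here. When $m<d$, each training prompt is consistent with at least $2^{d-m}$ masks at every step.

\section{Limits of Exact Task Identification}

None of the three conditions in Theorem~\ref{thm:exact}(a) can be relaxed by more than a constant factor in general.

\begin{theorem}[\textbf{Necessary Conditions}]\label{thm:necessary}
Let $0<r\le c\le1/4$, $0<\delta\le1/100$ and $\log_2H\ge32\max\{\ell,\log_2D\}$. Suppose a learner identifies a uniform test task with probability at least $1-\delta$ on every $(c,r)$-separated instance. Then, for a universal constant $C$,
\begin{enumerate}
\item[(a)] $\displaystyle n\ge(D-1)\ln\frac{T}{4\delta}$ \ and \ $\displaystyle n\ge\frac{D\ln H}{Cmr^2}$;
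\item[(b)] $\displaystyle n\ge De^{-4mc^2}\cdot\frac{D\ln H}{Cmc^2}$;
\item[(c)] $\displaystyle \ell\ge\frac1{16c^2}\ln\frac{DT}{32\delta}$.
\end{enumerate}
\end{theorem}

By (a), the leading constant of the term $D\ln(T/\delta)$ is sharp as $D$ and $T/\delta$ grow. By (b), if $r=c$ and $m\le\ln D/(8c^2)$, the term $D\ln H/(mr^2)$ must be multiplied by $\Omega(\sqrt D)$. Thus $\ln D/c^2$ is the order of the prompt length at which pooling across tasks reaches its full efficiency. The proof is in Appendix~\ref{app:lower}.

\section{Conclusions}

We have determined how many training tasks ARC generalization needs when prompts are finite.

\begin{itemize}
\item \textbf{Logarithmic regime.} Order $D\ln(T/\eps)$ tasks suffice once each subtask has order $\ln H/r^2$ demonstrations in total.
\item \textbf{Linear regime.} With too few demonstrations for that, order $DT\ln H/(\eps\min(m,\ell))$ tasks are necessary and sufficient.
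\end{itemize}

These results are statistical. Our learner sums over all candidate libraries, so its running time is exponential in $D$, and we make no claim about trained Transformers. We leave open whether a polynomial-time learner attains the same bounds. We also leave open the exact complexity outside the range of Theorem~\ref{thm:main}(b), and under non-uniform task sampling.

\appendix

\section{Proofs of the Upper Bounds}\label{app:upper}

\subsection{An Inverse Bound for Mixtures}

Apart from textbook inequalities, we use one outside result. Theorem 1 of \citet{kontorovich}, applied to identical factors, gives
\begin{equation}\label{eq:tensor}
\tv(P^k,Q^k)\ge\tfrac16\min\{1,\sqrt k\,\tv(P,Q)\}.
\end{equation}

The next lemma has no additive error term. This is essential, because $mr^2$ may be far smaller than the probability of assigning a prompt to the wrong component.

\begin{lemma}[Inverse Bound]\label{lem:inverse}
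There are universal constants $C_1,\gamma>0$ such that the following holds for $D\ge2$. Let $P_1,\dots,P_D$ have pairwise total variation distance at least $c>0$, and let $Q_1,\dots,Q_D$ be arbitrary distributions on the same finite set. Put
\[
r_j=\min_l\tv(P_j,Q_l),\qquad M=\frac1D\sum_jP_j^m,\qquad M'=\frac1D\sum_jQ_j^m.
\]
If $m\ge C_1\ln D/c^2$, then
\[
h^2(M,M')\ge\frac\gamma D\sum_{j=1}^D\min\{1,mr_j^2\}.
\]
\end{lemma}

\begin{proof}
Let $k=\lfloor m/3\rfloor$ and $\eta=1/(12D)$. Choose $C_1$ so large that $k\ge m/4$ and $De^{-mc^2/32}\le\eta$.

\textbf{Step 1: Unmatched components.}
Let $U=\{j:r_j\ge c/4\}$. Split $M$ into the components outside $U$ and those in $U$. Subadditivity of the square root, Cauchy--Schwarz and \eqref{eq:basic} give
\[
\rho(M,M')\le\sqrt{1-\frac{|U|}D}+\frac1D\sum_{j\in U}\sum_l\rho(P_j,Q_l)^m
\le1-\frac{|U|}{2D}+|U|e^{-mc^2/32}.
\]
Hence
\begin{equation}\label{eq:unmatched}
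h^2(M,M')\ge\frac{|U|}{4D}.
\end{equation}

\textbf{Step 2: Matching the other components.}
No $Q_l$ is within $c/4$ of two different $P_j$. We may therefore relabel the $Q_l$ so that $\tv(P_j,Q_j)=r_j$ for all $j\notin U$. Let $R_j=Q_j$ for $j\notin U$ and $R_j=P_j$ for $j\in U$, and put $M''=\frac1D\sum_jR_j^m$. Then $h^2(M',M'')\le\tv(M',M'')\le|U|/D$. By \eqref{eq:unmatched} and the triangle inequality,
\begin{equation}\label{eq:triangle}
h(M,M'')\le3h(M,M').
\end{equation}

\textbf{Step 3: A test function.}
We run a Scheff\'e tournament \citep{devroye} on a block of $k$ samples. For each pair $j<l$, fix a set $E$ with $P_j(E)-P_l(E)\ge c$. Say that $j$ beats $l$ if the empirical frequency of $E$ exceeds $(P_j(E)+P_l(E))/2$, and that $l$ beats $j$ otherwise. Let $G_j$ be the set of blocks on which $j$ beats every other index. These sets are disjoint. Since $\tv(P_j,R_j)<c/4$, Hoeffding's inequality gives
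\[
P_j^k(G_j),\ R_j^k(G_j)\ge1-De^{-kc^2/8}\ge1-\eta.
\]

Let $a_j=\tv(P_j^k,R_j^k)$. Choose a set $A_j$ with $P_j^k(A_j)-R_j^k(A_j)=a_j$, and put $\psi_j=\one_{A_j}-R_j^k(A_j)$. Take three disjoint blocks $z_1,z_2,z_3$ of size $k$ from the $m$ samples, and define
\[
f_j=a_j\,\one_{G_j}(z_1)\,\one_{G_j}(z_2)\,\psi_j(z_3),\qquad f=\sum_jf_j,\qquad V=\sum_ja_j^2.
\]
Since $R_j^k\psi_j=0$ and $P_j^k\psi_j=a_j$,
\[
(P_j^m-R_j^m)f_j\ge(1-\eta)^2a_j^2.
\]
For $l\ne j$, write $p=P_l^k(G_j)$, $p'=R_l^k(G_j)$, $\alpha=P_l^k\psi_j$ and $\alpha'=R_l^k\psi_j$. Then $p,p'\le\eta$ and $|\alpha|\le1$, while $|p-p'|$ and $|\alpha-\alpha'|$ are at most $a_l$. Therefore
\[
|(P_l^m-R_l^m)f_j|=a_j|p^2\alpha-p'^2\alpha'|
\le a_j\big(|p^2-p'^2|+p'^2|\alpha-\alpha'|\big)\le3\eta\,a_ja_l.
\]
This is why the indicator of $G_j$ appears twice: the difference $p^2-p'^2$ carries both factors $\eta$ and $a_l$. Summing, and using $(\sum_ja_j)^2\le DV$, we get
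\[
(M-M'')f\ge(1-2\eta-3\eta D)\frac VD\ge\frac{2V}{3D}.
\]
The $f_j$ have disjoint supports, so
\[
(M+M'')f^2\le2(1+D\eta^2)\frac VD\le\frac{3V}D.
\]

\textbf{Step 4: Conclusion.}
Factor $M-M''=(\sqrt M-\sqrt{M''})(\sqrt M+\sqrt{M''})$. Cauchy--Schwarz gives
\[
\big((M-M'')f\big)^2\le4h^2(M,M'')\cdot(M+M'')f^2.
\]
Hence $h^2(M,M'')\ge V/(27D)$. With \eqref{eq:unmatched} and \eqref{eq:triangle}, this yields
\[
Dh^2(M,M')\ge\max\{|U|/4,\ V/243\}.
\]
By \eqref{eq:tensor} and $k\ge m/4$, we have $a_j^2\ge\min\{1,mr_j^2\}/144$ for $j\notin U$. Thus $\sum_j\min\{1,mr_j^2\}\le|U|+144V$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

Fix a step $t$, and drop it from $\Theta_t,\Xi_t,\Pi_t$ and $w_t$. The learner's computation at this step uses only the parts $(x,y_{1:t})$ of the demonstrations, so we cut all prompts after token $t$. Given a task's prefix $\pi$, its subtask at step $t$ is uniform on $\Theta$. Its prompt therefore has law $\frac1D\sum_{\theta\in\Theta}P_{\pi,\theta}^m$. The factors that depend on $\pi$ cancel in all likelihood ratios, so the learner need not know $\pi$.

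Put $\Lambda=\ln(HT/\delta)\ge\ln4$. The next lemma bounds the number of subtasks that the posterior misses in terms of the number that are rarely sampled.

\begin{lemma}\label{lem:posterior}
Assume the conditions on the instance and on $m$ in Theorem~\ref{thm:exact}, with $C_0$ large enough. Let $0<L\le\Lambda$ and $\sqrt N\ge\sqrt L+\sqrt\lambda$. Put $N_0=(\sqrt N-\sqrt L)^2$, and let $B\subseteq\Theta$ be the set of subtasks used at step $t$ by fewer than $N_0$ training tasks. Then
\[
\E|B|\le De^{-L},\qquad \E\,\Pi\{S:|\Theta\setminus S|>2|B|\}\le e^{-2\Lambda}.
\]
\end{lemma}

\begin{proof}
The number $X$ of uses of a given subtask is binomial with mean $N$. With $z=\sqrt{N_0/N}\in(0,1)$,
\[
\Pr[X<N_0]\le z^{-N_0}\E z^X\le\exp\big(N_0(1/z-1)-N(1-z)\big)=e^{-L}.
\]
This proves the first claim. We also record that
\begin{equation}\label{eq:N0}
N_0mr^2\ge C_0\Lambda,\qquad N_0\le N\le2\Lambda+2N_0.
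\end{equation}

Fix $S\ne\Theta$. Let $J=\Theta\setminus S$, $F=S\setminus\Theta$ and $j=|J|=|F|$. Put
\[
W=\prod_{i=1}^nW_i,\qquad W_i=\sqrt{S(Z_i)/\Theta(Z_i)}.
\]
Then $\Pi(S)\le\min\{1,W^2\}\le W$. We will show that
\begin{equation}\label{eq:oneS}
\E\big[W\,\one\{j>2|B|\}\big]\le e^{-5j\Lambda}.
\end{equation}
At most $(DH)^j\le e^{2j\Lambda}$ sets $S$ have a given value of $j$. Since $\sum_{j\ge1}e^{-3j\Lambda}\le e^{-2\Lambda}$, the bound \eqref{eq:oneS} proves the second claim.

Condition on the prefix $\pi$ of task $i$, and write $P_\zeta=P_{\pi,\zeta}$. Let $M$ and $M'$ be the uniform mixtures of $P_\zeta^m$ over $\zeta\in\Theta$ and over $\zeta\in S$. Then $Z_i\sim M$ and $W_i=\sqrt{M'(Z_i)/M(Z_i)}$.

\textbf{Case 1: $mr^2\le512$.}
For $\theta\in J$ and $\zeta\in S$ we have $\tv(P_\theta,P_\zeta)\ge r$. If $C_0\ge C_1$, Lemma~\ref{lem:inverse} gives
\[
\E[W_i\mid\pi]=\rho(M,M')\le\exp\Big(-\frac{\gamma jmr^2}{512D}\Big).
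\]
The tasks are independent, so $\E W\le\exp(-\gamma jNmr^2/512)$. By \eqref{eq:N0}, this implies \eqref{eq:oneS} for large $C_0$.

\textbf{Case 2: $mr^2>512$.}
Put $\beta=e^{-mr^2/32}$. For any $\zeta\in\Xi$, at most one $\theta\in\Theta$ has $\tv(P_\theta,P_\zeta)<c/2$. Using $m\ge16\ln D/c^2$ and $c\ge r$, we obtain
\begin{equation}\label{eq:row}
\sum_{\theta\in\Theta\setminus\{\zeta\}}\rho(P_\theta,P_\zeta)^m\le e^{-mr^2/2}+De^{-mc^2/8}\le2e^{-mr^2/16}\le\beta.
\end{equation}
Let $g(\theta)$ be the mean of $W_i$ given $\pi$ and given that the subtask $\theta^i_t$ of task $i$ equals $\theta$. We have $M\ge P_\theta^m/D$ and $M'\le M+\frac1D\sum_{\zeta\in F}P_\zeta^m$. These inequalities give
\[
g(\theta)\le\sum_{\zeta\in S}\rho(P_\theta,P_\zeta)^m\quad(\theta\in J),
\qquad
g(\theta)\le1+\sum_{\zeta\in F}\rho(P_\theta,P_\zeta)^m\quad(\theta\in\Theta\setminus J).
\]
Sum the first bound over $\theta\in J$. The terms with $\zeta\in F$ contribute at most $j\beta$, by \eqref{eq:row} for each $\zeta\in F$. The terms with $\zeta\in S\cap\Theta$ contribute at most $j\beta$, by \eqref{eq:row} for each element of $J$. The sum of the second bound over $\Theta\setminus J$ is at most $D-j+j\beta$. Thus
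\[
\E\big[W_i\,\beta^{-\one\{\theta^i_t\in J\}}\mid\pi\big]\le\frac{2j+D-j+j\beta}{D}\le1+\frac{2j}D.
\]
Let $N_J$ count the training tasks with $\theta^i_t\in J$. Independence gives $\E[W\beta^{-N_J}]\le e^{2jN}$. If $j>2|B|$, at least half of $J$ lies outside $B$, so $N_J\ge jN_0/2$. By \eqref{eq:N0} and $mr^2>512$, the left side of \eqref{eq:oneS} is at most
\[
\exp\Big(2jN-\frac{jN_0mr^2}{64}\Big)
\le\exp\Big(4j\Lambda-\frac{jN_0mr^2}{128}\Big)
\le\exp\Big(4j\Lambda-\frac{C_0j\Lambda}{128}\Big).
\]
This proves \eqref{eq:oneS} for large $C_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Apply Lemma~\ref{lem:posterior} with $L=\ln(T/\delta)$ for part (a), and with $L=\ln(DT/\delta)$ for part (b).

\textbf{Step 1: Training stage.}
Let $\mu$ be the uniform law on $\Theta$, and let $\xi=\Pi\{S:|\Theta\setminus S|>2|B|\}$. By convexity,
\begin{equation}\label{eq:prior}
\tv(\mu,w)\le\sum_S\Pi(S)\frac{|\Theta\setminus S|}D\le\frac{2|B|}D+\xi.
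\end{equation}
Also $2D\,\E\xi\le2D\delta^2/(HT)^2\le\delta/(2T)$, because $H\ge D\ge2$ and $\delta\le1/2$.

\textbf{Step 2: Inference stage.}
Fix the training data and the prefix $\pi$ of the test task. Let $q^*(\cdot\mid Z)$ and $q(\cdot\mid Z)$ be the posteriors under the priors $\mu$ and $w$, for the model $Z\sim P_{\pi,\zeta}^\ell$. Define them arbitrarily on null prompts. The learner uses $q(\cdot\mid\tilde Z)$. For every test subtask $\theta\in\Theta$, the inequality $a/(1+a)\le\sqrt a/2$ gives
\begin{equation}\label{eq:oracle}
\E[1-q^*(\theta\mid\tilde Z)]\le\frac12\sum_{\theta'\in\Theta\setminus\{\theta\}}\rho(P_{\pi,\theta},P_{\pi,\theta'})^\ell\le\frac D2e^{-\ell c^2/2}\le\frac\delta{2T}.
\end{equation}
Let $M_\mu$ and $M_w$ be the laws of $Z$ under the two priors. The joint laws $M_\mu q^*$ and $M_wq$ of $(Z,\zeta)$ are at total variation distance $\tv(\mu,w)$. Hence
\begin{equation}\label{eq:stable}
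\E_{Z\sim M_\mu}\tv\big(q^*(\cdot\mid Z),q(\cdot\mid Z)\big)
\le\tv(M_\mu q^*,M_wq)+\tv(M_w,M_\mu)\le2\,\tv(\mu,w).
\end{equation}
For a fixed test subtask $\theta$, the same bound holds with an extra factor $D$, since $P_{\pi,\theta}^\ell\le DM_\mu$.

\textbf{Step 3: Combining the two stages.}
In part (a), the bounds \eqref{eq:prior}--\eqref{eq:stable} give
\[
\Pr[\hat\theta_t\ne\tilde\theta_t]\le\frac\delta{2T}+\frac{4\,\E|B|}D+2\,\E\xi\le\frac{5\delta}T.
\]
In part (b), we use \eqref{eq:prior} only on the event $B=\emptyset$. Since $\Pr[B\ne\emptyset]\le\E|B|\le\delta/T$,
\[
\Pr[\hat\theta_t\ne\tilde\theta_t]\le\Pr[B\ne\emptyset]+\frac\delta{2T}+2D\,\E\xi\le\frac{2\delta}T.
\]
A union bound over $t$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}

\begin{proof}
Fix $t$ and again cut all prompts after token $t$. Consider prompts $Z_1,\dots,Z_{n+1}$ of length $m$ from independent uniform tasks. For $0\le i\le n$ and $0\le k<m$, look at token $t$ in demonstration $k+1$ of $Z_{i+1}$. Given its context $(x,y_{<t})$, define three probabilities of this token:
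\begin{itemize}
\item $p_{i,k}$, under the true subtask;
\item $\hat p_{i,k}$, under $\A$ trained on $Z_1,\dots,Z_i$ and prompted with the first $k$ demonstrations of $Z_{i+1}$;
\item $p^*_{i,k}$, under the same predictor with $w$ replaced by the uniform law $\mu$ on $\Theta$.
\end{itemize}
By the chain rule for $\kl$, step $t$ contributes $\E\ln(p_{n',\ell'}/\hat p_{n',\ell'})$ to the quantity we must bound. We split this logarithm at $p^*$.

\textbf{Step 1: Learning the library.}
The subtask at step $t$ is independent of all contexts and of the earlier tasks. So $p^*_{i,k}$ is the true conditional probability of the token, given $Z_1,\dots,Z_i$, the first $k$ demonstrations and the current context. Hence each term $\E\ln(p^*_{i,k}/\hat p_{i,k})$ is nonnegative. Bayes' rule telescopes:
\[
\prod_{i,k}\hat p_{i,k}=\binom{|\Xi|}{D}^{-1}\sum_S\prod_{i=1}^{n+1}S(Z_i)\ge H^{-D}\prod_{i=1}^{n+1}\Theta(Z_i)=H^{-D}\prod_{i,k}p^*_{i,k}.
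\]
These nonnegative terms therefore sum to at most $D\ln H$. The pair $(n',\ell')$ is uniform on at least $(n+1)s/4$ of the indices, so
\[
\E\ln\frac{p^*_{n',\ell'}}{\hat p_{n',\ell'}}\le\frac{4D\ln H}{(n+1)s}.
\]

\textbf{Step 2: Recognizing the subtask.}
Fix $i$ and put $k_0=\lfloor s/2\rfloor$. Let $\theta$ be the subtask of task $i+1$, and let $Z'$ be its first $k_0$ demonstrations. Keeping only the term of $\theta$ in the mixture gives
\[
\sum_{k=k_0}^{s-1}\E\ln\frac{p_{i,k}}{p^*_{i,k}}\le\E\ln\frac1{q^*(\theta\mid Z')}
=\E\ln\Big(1+\sum_{\theta'\in\Theta\setminus\{\theta\}}\frac{\theta'(Z')}{\theta(Z')}\Big).
\]
The middle expression is a conditional entropy in nats, so it is at most $\ln D$. By $\ln(1+a)\le\sqrt a$, subadditivity of the square root and \eqref{eq:basic}, it is also at most $De^{-k_0c^2/2}$. Divide by $s-k_0\ge s/2$, add the bound from Step 1, and sum over $t$.
\end{proof}

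\subsection{Proof of Theorem~\ref{thm:main}(a)}

\begin{proof}
Suppose the second entry attains the minimum in $\Phi$. By Theorem~\ref{thm:free} and \eqref{eq:basic}, the risk is at most
\[
\frac{2DT\ln H}{ns}+TDe^{-\lfloor s/2\rfloor c^2/2},
\]
which is at most $\eps$ for large $C$.

Otherwise $r>0$. Put $\delta=\eps/5$. Since $H\ge T/\eps\ge100$, we have $\ln(T/\delta)\le2\ln(T/\eps)$ and $\ln(HT/\delta)\le3\ln H$. For large $C$, every value of $(n',m,\ell')$ therefore satisfies the conditions of Theorem~\ref{thm:exact}(a). Pointwise, $\hat P\ge\big(\prod_tq_t(\tilde\theta_t)\big)P_{\tilde\theta}$. Thus
\[
\E\,h^2(P_{\tilde\theta},\hat P)\le\E\,\tv(P_{\tilde\theta},\hat P)\le\E\Big[1-\prod_tq_t(\tilde\theta_t)\Big]=\Pr[\hat\theta\ne\tilde\theta]\le\eps.\qedhere
\]
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{A Family of Hard Instances}

Assume $0<r\le1/2$ and $\log_2H\ge32\max\{\ell,\log_2D\}$. Put
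\[
b=16\ell,\qquad K=\lfloor\log_2(H/D)/b\rfloor\ge1,\qquad d=Kb.
\]
Then $\frac14\log_2H\le d\le\log_2(H/D)$. A \emph{secret} is a string $\sigma\in\{0,1\}^d$, divided into blocks $\sigma_1,\dots,\sigma_K$ of $b$ bits each.

An input is a triple $x=(\omega,v,e)$ of independent variables. Here $\omega$ is uniform on $\{0,1\}^d$, $v$ is uniform on $[b]$, and $e$ is constant unless specified below. The class $\Xi_t$ has one kernel for each pair $(j,\sigma)\in[D]\times\{0,1\}^d$. This kernel emits a token with three parts:
\begin{itemize}
\item the \emph{label} $j$;
\item a \emph{mark}, which is a bit equal to $\langle\omega,\sigma\rangle$ modulo two with probability $\frac12+r$;
\item a \emph{payload}, which is bit $v$ of $\sigma_u$ if the cell $(t,u)$ is \emph{active}, and is $0$ if no cell of step $t$ is active.
\end{itemize}
At most one cell $(t,u)$, $u\in[K]$, is active at step $t$. It is chosen by a known \emph{activation rule}, which is a function of $e$ and the earlier labels.

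The libraries are $\Theta_t=\{(j,\sigma^{t,j}):j\in[D]\}$. Kernels with different labels are at distance one. Kernels with different secrets are at distance at least $r$, since their mark probabilities differ by $2r$ for half of the values of $\omega$. So the instance is $(c,r)$-separated for every $c\in[r,1]$. We draw the secrets $\sigma^{t,j}$ independently and uniformly. It suffices to bound the loss from below on average over the secrets.

\begin{lemma}\label{lem:leak}
Fix $(t,j)$ and let $\sigma=\sigma^{t,j}$. Let $Y$ consist of the training data and all other secrets. Let $\nu$ be the expected number of coordinates of $\sigma$ that appear as payloads in training. Then
\[
\Ent(\sigma\mid Y)\ge d-4Nmr^2-\nu.
\]
For any fixed test labels, conditioning also on the test prompt lowers the entropy of $\sigma$, or of any block of $\sigma$, by at most $2\ell$. This last statement also holds for fixed training labels.
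\end{lemma}

\begin{proof}
Remove from $Y$ the marks and payloads emitted by subtask $j$ at step $t$. What remains is independent of $\sigma$, because later steps read only the label of token $t$. It determines how many marks were removed, which is $Nm$ in expectation, and which coordinates of $\sigma$ the payloads show. Given the remainder and $\sigma$, the marks are independent. Each has entropy at least $1-4r^2$, since the binary entropy of $p$ is at least $4p(1-p)$. The marks therefore carry at most $4Nmr^2$ bits about $\sigma$, and the payloads carry at most $\nu$ more.

Now remove the $2\ell$ mark and payload bits of step $t$ from the test prompt. Given the labels and the other secrets, what remains is independent of $\sigma$ and the training data. This proves the claims about the test prompt.
\end{proof}

In the next lemma, the \emph{query} is a fresh input on which the prediction is evaluated.

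\begin{lemma}\label{lem:risk}
Let $\mathcal E$ be an event on which the test task has an active cell $(t,u)$ at the query. Suppose that $\mathcal E$ and $(t,u)$ are determined by the training labels, the test labels and the query's value of $e$. Let $j$ be the test label at step $t$. Suppose that, conditionally on $\mathcal E$, the entropy of $\sigma_u^{t,j}$ given $e$ and all the data is at least $b/2$. Then the risk is at least $\Pr[\mathcal E]/20$.
\end{lemma}

\begin{proof}
On $\mathcal E$, let $p(x)$ be the probability that a sample from $\hat P(\cdot\mid x)$ has the wrong payload at step $t$. Off $\mathcal E$, put $p(x)=0$. The true payload is determined by the task and $x$. So the affinity of the two conditional laws is at most $\sqrt{1-p(x)}\le1-p(x)/2$, and the risk is at least $\E p/2$.

The sampled payload is a guess of bit $v$ of $\sigma^{t,j}_u$. The index $v$ is uniform, and $(\omega,v)$ is independent of everything else. By subadditivity, the bits of the block have average conditional entropy at least $1/2$. By Fano's inequality and concavity, the binary entropy of $\E[p\mid\mathcal E]$ is at least $1/2$. Hence $\E[p\mid\mathcal E]\ge1/10$.
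\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}

\begin{proof}
If $r=0$, replace it by a positive value so small that $\Phi$ is unchanged. This only shrinks the set of instances. For $C\ge2$ we have $\ell\ge\log_2D$, so the construction applies. Suppose a learner has risk at most $\eps$ on all $(c,r)$-separated instances.

\textbf{Step 1: Unseen subtasks.}
Let the cell $(t,1)$ always be active, for every $t$. Let $\mathcal E$ be the event that, at some step, the test label was not used at that step in training. Select the first such step. With $p=(1-1/D)^n\ge e^{-n/(D-1)}$,
\begin{equation}\label{eq:unseen}
\Pr[\mathcal E]=1-(1-p)^T\ge\tfrac12\min\{1,Te^{-n/(D-1)}\}.
\end{equation}
Given the labels, the selected secret is independent of the training data and the other secrets. By Lemma~\ref{lem:leak}, its first block has entropy at least $b-2\ell\ge b/2$ given all the data. Lemma~\ref{lem:risk} gives $\Pr[\mathcal E]\le20\eps$. Since $T/\eps\ge100$, it follows that
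\begin{equation}\label{eq:lb1}
n\ge(D-1)\ln\frac T{40\eps}\ge\frac D{12}\ln\frac T\eps.
\end{equation}

\textbf{Step 2: Rare inputs and rare compositions.}
Let $T_0=\lfloor T/2\rfloor$. We now use only the $K_0=(T-T_0)K$ cells $(t,u)$ with $t>T_0$. By assumption $K_0D^{-T_0}\le\eps$. So some integer multiple $\kappa$ of $D^{-T_0}$ satisfies
\[
40\eps\le K_0\kappa\le80\eps<1.
\]
We choose the activation rule according to which prompts are shorter.
\begin{itemize}
\item If $m\le\ell$, the variable $e$ names the active cell. It equals each cell with probability $\kappa$, and otherwise names none. Then $\nu\le NmK\kappa$.
\item If $m>\ell$, assign to the cells disjoint subsets of $[D]^{T_0}$, each of density $\kappa$. A cell is active when the first $T_0$ labels lie in its subset. All demonstrations of a task then activate the same cell, if any, so a task shows at most $b$ coordinates. Hence $\nu\le NK\kappa b$, however large $m$ is.
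\end{itemize}
In both cases $\nu\le16NK\kappa s\le2560N\eps s/T$, where we used $T-T_0\ge T/2$. Suppose that
\begin{equation}\label{eq:few}
N\le\min\Big\{\frac d{32mr^2},\ \frac{dT}{20480\,\eps s}\Big\}.
\end{equation}
Then Lemma~\ref{lem:leak} gives, for every $t>T_0$ and every $j$,
\[
\frac1K\sum_{u=1}^K\Ent(\sigma^{t,j}_u\mid Y)\ge\frac1K\Ent(\sigma^{t,j}\mid Y)\ge\frac{3b}4.
\]
Let $\mathcal E$ be the event that some cell is active at the query, so that $\Pr[\mathcal E]=K_0\kappa$. Condition on $\mathcal E$, on the step $t$ of this cell and on the test label $j$ at that step. The block index $u$ is then uniform on $[K]$. The test labels and the query are independent of the secrets and the training data. By Lemma~\ref{lem:leak}, the entropy in Lemma~\ref{lem:risk} is thus at least $3b/4-2\ell\ge b/2$. The risk is at least $K_0\kappa/20\ge2\eps$, a contradiction. So \eqref{eq:few} fails.

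\textbf{Step 3: Combining the bounds.}
Recall that $d\ge\frac14\log_2H$. By \eqref{eq:lb1} and the failure of \eqref{eq:few}, $n$ is at least a universal constant times
\[
D\max\Big\{\ln\frac T\eps,\ \min\Big\{\frac{\ln H}{mr^2},\ \frac{T\ln H}{\eps s}\Big\}\Big\}\ge\frac\Phi2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:necessary}}

\begin{proof}
\textbf{Part (a).}
Use the construction above with no active cells, so that $\nu=0$. On the event in \eqref{eq:unseen}, the selected secret has conditional entropy at least $d-2\ell$. By Fano's inequality it is misidentified with probability at least $(d-2\ell-1)/d\ge1/2$. Thus $\delta\ge\frac14\min\{1,Te^{-n/(D-1)}\}$, which gives the first bound.

Next apply Lemma~\ref{lem:leak} and Fano's inequality to the secret used by the test task at step one. They give $d-4Nmr^2-2\ell\le1+\delta d$. Since $d\ge16\ell\ge16$, we get $4Nmr^2\ge d/2$, which gives the second bound.

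\medskip
For the remaining parts we use kernels that emit only a mark, with bias $c$ in place of $r$. Let $P_\sigma$ be the law of the pair $(\omega,y)$ of input and mark, and let $U$ be the uniform law on such pairs. Then $P_\sigma/U=1+2c(-1)^{y+\langle\omega,\sigma\rangle}$. Distinct strings give laws at total variation distance $c$, and
\begin{equation}\label{eq:gram}
\E_U\Big[\frac{P_\sigma}U\cdot\frac{P_{\sigma'}}U\Big]=1+4c^2\,\one\{\sigma=\sigma'\}.
\end{equation}

\textbf{Part (b).}
Let $\Xi_1$ contain these kernels for all strings of length $\lfloor\log_2H\rfloor$. The string of subtask $j$ is a fixed binary code for $j$, of length $\lceil\log_2D\rceil$, followed by a string $\tau^j$ of length $d'$. Here $d'\ge\frac12\log_2H\ge16\ell$, and the $\tau^j$ are independent and uniform. At later steps, let $\Xi_t=\Theta_t$ consist of $D$ distinct constant outputs. The instance is $(c,c)$-separated, and the later steps carry no information about the $\tau^j$.

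Given the library, let $M$ be the law of a training prompt cut after its first token. By \eqref{eq:gram},
\[
\kl(M\,\|\,U^m)\le\chi^2(M\,\|\,U^m)=\frac{(1+4c^2)^m-1}D\le\frac{4mc^2e^{4mc^2}}D.
\]
The training data thus carry at most $4nmc^2e^{4mc^2}/D$ nats about $(\tau^1,\dots,\tau^D)$. These strings are independent, so the average over $j$ of the information about $\tau^j$ is at most $1/D$ times this. Given the test index $j$, the test prompt adds at most $\ell$ bits. Fano's inequality gives
\[
\frac{4nmc^2e^{4mc^2}}{D^2\ln2}\ge d'-\ell-1-\delta d'\ge\frac{d'}2,
\]
which proves (b).

\textbf{Part (c).}
At every step let $\Xi_t=\Theta_t$ consist of $D$ fixed distinct kernels of the same kind. Let step $t$ read its own independent part $\omega_t$ of the input. The training data are now uninformative and the steps are independent. The best probability of identification is therefore $(1-p)^T$, where $p$ is the Bayes error for one step. This forces $p\le2\delta/T$.

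If the demonstrations of one step are replaced by a sample from $U^\ell$, the Bayes rule is correct with probability $1/D$ instead of $1-p$. We have $\kl(P_\sigma\|U)\le4c^2$ by \eqref{eq:gram}. Also $\kl(U\|P_\sigma)=-\frac12\ln(1-4c^2)\le4c^2$, since $c\le1/4$. Data processing in both directions gives
\[
4\ell c^2\ge(1-p)\ln D-\ln2,\qquad 4\ell c^2\ge\Big(1-\frac1D\Big)\ln\frac1p-\ln2.
\]
Both $1-p$ and $1-1/D$ are at least $1/2$. Adding the two inequalities yields $8\ell c^2\ge\frac12\ln\frac{DT}{32\delta}$.
\end{proof}

\end{document}
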